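\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\OFF}{\mathrm{OFF}}

\begin{document}

\title{Threshold Policies for Wireless Powered Devices with Concave Rates over Arbitrary Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With wireless power transfer (WPT), an access point can charge wireless powered devices during the first part of a frame and collect their data during the rest. Heydar Abad and Ercetin showed that, under causal channel knowledge, charging should end when the battery reaches a time-dependent threshold. Their theorem concerns one device with a monomial rate, an unlimited battery and independent, identically distributed (iid) fading. We prove the threshold structure for every concave rate, including the Shannon rate, for every fading process, and for saturating batteries. The result holds for any number of devices, provided that at most two share each subchannel. For iid fading we identify the optimal stopping region exactly, by a comparison that looks one slot ahead. We show that concavity cannot be dropped and that two cannot be replaced by three. We then compare the optimal online policy with the offline upper bound. For iid fading and unlimited batteries, under a smoothness condition, the gap over $T$ slots is $\kappa T^{1/3}+o(T^{1/3})$ with an explicit constant $\kappa$.
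\end{abstract}

\section{Introduction}
\subsection{Motivation}
A wireless powered device (WPD) obtains its energy from the radio signal of an access point (AP). In a half-duplex system, each slot spent on wireless power transfer (WPT) is lost to information transmission (IT). If the channel varies within a frame, the moment to switch from WPT to IT must be chosen without knowing the future gains.

Heydar Abad and Ercetin \cite{source} solved this problem for one WPD with an unlimited battery. In their model the gains $g(t)$ are iid on a finite set, a WPT slot yields energy $\eta Pg(t)$, and transmit power $p$ yields $(g(t)p/\lambda)^{1/m}$ bits, where $m>1$. Their main result \cite[Theorem 3]{source} is that WPT should stop as soon as the stored energy reaches the root $\gamma(t)$ of
\begin{equation}\label{eq:source}
\E\big(1+\eta Pg/\gamma(t)\big)^{1/m}=Q(t-1)/Q(t),
\end{equation}
where $Q$ solves a scalar recursion.

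Their proof rests on the factorization of the value function into $Q$ and a power of the energy. No such factorization exists for the Shannon rate, which the monomial is meant to approximate. Correlated fading and battery saturation are not covered, and the case of several WPDs is left open in \cite{source}. The closeness of the online policy to the offline bound is observed there only numerically. This paper addresses these points.

\subsection{Contributions}
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, shows that the optimal stopping region is upward closed in the battery levels. It allows any concave rate, any law of the channel process, saturating charging, and any number of WPDs that use subchannels alone or in pairs.
\item For iid channels, the same theorem shows that the one-slot look-ahead rule is exactly optimal. Equation \eqref{eq:source} is a special case. With $K$ devices, the rule replaces a $K$-dimensional dynamic program (DP) by separate recursions of dimension at most two.
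\item We show that the threshold structure fails without concavity, and that it fails for three devices on one subchannel, with Shannon as well as monomial rates (Theorem~\ref{thm:sharp}).
\item For iid channels we prove that the online--offline gap is $\kappa T^{1/3}+o(T^{1/3})$, and we find the asymptotic slope of the thresholds (Theorems~\ref{thm:off} and \ref{thm:gap}). In the model of \cite{source}, $\kappa>0$ unless $m=2$ or the gain takes only one nonzero value.
\end{itemize}

\subsection{Related Work}
The closest work is \cite{source}. The same threshold theorem appears in \cite{conf}, and \cite{access} develops the associated sensing problem. In \cite{ju,luo}, the split between harvesting and transmission is optimized for a channel that is constant over the frame. In \cite{li}, an optimal stopping rule ends harvesting before a transmission over a channel that has already been probed. Long-term throughput for two WPDs is treated as a Markov decision process in \cite{biason}. For exogenous energy arrivals, where no switching decision arises, \cite{ho} studies the DP under Markov fading and \cite{wu} gives near-optimal policies of low complexity. We know of no earlier threshold theorem for the present problem outside the monomial iid case.

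Several of our tools are borrowed. Monotonicity of marginal values in one-dimensional sequential allocation goes back at least to \cite{derman}. The passage from a one-slot comparison to optimality is the monotone case of optimal stopping \cite{crs}. Lemma~\ref{lem:conv} is a form of the two-dimensional preservation theorem of Chen, Hu and He \cite{chen}; we include a direct proof.

Logarithmic losses are known for the online allocation of a given budget \cite{jasin,arlotto,ma}, and Lemma~\ref{lem:resolve} adapts the re-solving argument of that literature. The larger loss found here comes from the switching time. It reflects the known $T^{1/3}$ correction to the maximum of a random walk whose mean path has a peak \cite{daniels,groeneboom,jlm}.

\subsection{Outline}
Sections~\ref{sec:model} and \ref{sec:problem} give the model and the problem. Section~\ref{sec:off} evaluates the offline bound. Section~\ref{sec:on} contains the optimal online policy and the counterexamples. Section~\ref{sec:gap} compares the two policies, Section~\ref{sec:num} computes the constants, and Section~\ref{sec:con} concludes. The theorems are proved in the appendices.

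\section{System Model}\label{sec:model}
An AP serves $K$ WPDs over slots $t=1,\ldots,T$. The slots before $T_0$ form the WPT period and the others form the IT period. Inequalities and monotonicity for vectors refer to the componentwise order.

The channel state $g(t)$ lies in a standard Borel space and describes all downlinks and uplinks in slot $t$. The law of the process is arbitrary and is specified by transition kernels. We write $h_t=(g(1),\ldots,g(t-1))$ for the history and $\E_t$ for expectation given $h_t$. All functions are Borel.

Let $E(t)\in\R_+^K$ be the vector of battery levels. In a WPT slot with state $g$ and battery levels $x$, the devices store the energy vector $e(g,x)\ge0$. We assume the following about this energy harvesting (EH) process.

\medskip\noindent\textbf{(A1)} $e(g,x)$ is continuous and nonincreasing in $x$, and $x+e(g,x)$ is nondecreasing in $x$.

\medskip
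This covers the linear model $e=\eta Pg$. It also covers $e_i=\min\{\varphi_i(g),(E_i^{\max}-x_i)^+\}$, that is, an arbitrary rectifier $\varphi_i$ followed by a finite battery.

In an IT slot, a power vector $p$ delivers $r(g,p)$ units of data. Throughout, $r(g,\cdot)$ is continuous and nondecreasing, with $r(g,0)=0$. Call a function $f$ on $\R_+$ or $\R_+^2$ \emph{regular} if it is continuous, nondecreasing, concave, zero at the origin and, in the case of two variables, submodular:
\[
f(x+(s_1,0))+f(x+(0,s_2))\ge f(x)+f(x+(s_1,s_2)),\qquad s_1,s_2>0 .
\]

\noindent\textbf{(A2)} The devices are partitioned into fixed groups $G$ of size one or two, and $r(g,p)=\sum_G r_G(g,p_G)$ with each $r_G(g,\cdot)$ regular.

\medskip
A group models the users of one subchannel. The monomial rate and the Shannon rate $\log(1+gp)$ are regular, with or without a peak power limit. So is the sum rate $\log(1+g_1p_1+g_2p_2)$ of a pair under non-orthogonal multiple access. The channels of different groups may be dependent.

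To keep all values finite, we assume that $\E_t\,r\big(g(s),\mathbf 1+\sum_{l=t}^{s-1}e(g(l),0)\big)<\infty$ for all $t\le s$ and all $h_t$. A concave rate satisfies $r(g,cp)\le c\,r(g,p)$ for $c\ge1$, so this also justifies dominated convergence for bounded battery levels.

\section{Problem Formulation}\label{sec:problem}
Given $E(1)$, the problem is
\begin{align}
\max_{T_0,\{p(t)\}}\quad&\E\sum_{t=T_0}^T r(g(t),p(t))\label{eq:problem}\\
\text{s.t.}\quad&E(t+1)=E(t)+e(g(t),E(t)),&&1\le t<T_0,\nonumber\\
&E(t+1)=E(t)-p(t),\quad 0\le p(t)\le E(t),&&T_0\le t\le T.\nonumber
\end{align}
An \emph{offline} policy knows all channel states in advance. An \emph{online} policy decides whether $T_0=t$ from $h_t$, and chooses $p(t)$ from $h_t$ and $g(t)$. The optimal values are denoted by $\OFF_T$ and $\ON_T$.

In \cite{source}, the WPD observes only its battery during WPT. With linear harvesting, this reveals $h_t$. Moreover, the stopping rule we obtain for iid channels uses only the battery levels, so it is also optimal under that restriction.

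\section{Optimal Offline Policy}\label{sec:off}
Let $r(g,\cdot)$ be concave, $e(g,x)=e(g)$ and $E(1)=0$. For a vector $\nu\ge0$ of energy prices, define
\[
\psi(g,\nu)=\sup_{p\ge0}\,[r(g,p)-\nu\cdot p],\qquad
L_k(\nu)=\sum_{t\le k}\nu\cdot e(g(t))+\sum_{t>k}\psi(g(t),\nu).
\]
Let $F_k$ be the best offline throughput with $k=T_0-1$ WPT slots. The best throughput in slots $k+1,\ldots,T$ is a continuous, concave and nondecreasing function of the energy budget. Fenchel--Moreau duality therefore gives
\begin{equation}\label{eq:dual}
F_k=\inf_{\nu\ge0}L_k(\nu),\qquad \OFF_T=\E\max_{0\le k<T}F_k .
\end{equation}

We evaluate \eqref{eq:dual} under the following assumption. It is used only for the asymptotic results, and it does not restrict how many devices share a subchannel. Put $\Psi(\nu)=\E\psi(g,\nu)$ and $\bar e=\E e(g)$.

\medskip\noindent\textbf{(A3)} The states are iid, $r(g,\cdot)$ is concave, $e(g,x)=e(g)$, $\bar e\ne0$ and $E(1)=0$. There are $\nu^*\in(0,\infty)^K$ and $\theta\in(0,1)$ such that $|e(g)|$ and $\psi(g,\nu^*/2)$ have finite second moments, $\Psi$ is $C^2$ near $\nu^*$, the Hessian $H=\nabla^2\Psi(\nu^*)$ is positive definite, and
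\begin{equation}\label{eq:saddle}
\Psi(\nu^*)=\nu^*\cdot\bar e,\qquad \theta\bar e=(1-\theta)\bar p,\quad\text{where }\bar p=-\nabla\Psi(\nu^*).
\end{equation}

The first equation says that a WPT slot and an IT slot are worth the same at the prices $\nu^*$. The second balances the energy when a fraction $\theta$ of the frame is used for WPT. Section~\ref{sec:num} verifies (A3) for the usual models. Define
\[
\rho=\nu^*\cdot\bar e,\qquad
\sigma^2=\operatorname{Var}\big(\nu^*\cdot e(g)-\psi(g,\nu^*)\big),\qquad
b=\frac{\bar e^{\top}H^{-1}\bar e}{(1-\theta)^3}.
\]
Let $B$ be a two-sided standard Brownian motion. By \cite[(1.8) and (2.5)]{jlm}, for $c>0$,
\begin{equation}\label{eq:mu}
\E\max_{u\in\R}\Big(\sigma B(u)-\frac{cu^2}{2}\Big)=\mu\Big(\frac{\sigma^4}{c}\Big)^{1/3},\qquad \mu=0.99619\ldots
\end{equation}

\begin{theorem}\label{thm:off}
Under (A3), as $T\to\infty$,
\[
\OFF_T=\rho T+\kappa T^{1/3}+o(T^{1/3}),\qquad \kappa=\mu\,(\sigma^4/b)^{1/3}.
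\]
If $\sigma=0$, then $\OFF_T\le\rho T$ for every $T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:off}.
\end{proof}

\section{Optimal Online Policy}\label{sec:on}
We return to the general model. We first study the IT period, and then use the shape of its value function to choose $T_0$.

\subsection{Dynamic Energy Allocation}
Let $W_t(x)$ be the optimal expected throughput when slots $t,\ldots,T$ are used for IT and $E(t)=x$. Then $W_{T+1}=0$ and
\begin{equation}\label{eq:W}
V_t(x)=\max_{0\le p\le x}\big[r(g(t),p)+W_{t+1}(x-p)\big],\qquad W_t(x)=\E_tV_t(x).
\end{equation}
The dependence of $W_t$ on $h_t$, and of $V_t$ on $h_{t+1}$, is suppressed. The objectives are continuous and the feasible sets compact, so Borel maximizers exist. Two properties of regular functions take the place of the closed forms in \cite{source}.

\begin{lemma}\label{lem:dr}
If $f$ is regular and $u\ge0$, then $f(x+u)-f(x)$ is nonincreasing in $x$.
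\end{lemma}
\begin{proof}
An increment along one coordinate is nonincreasing in that coordinate by concavity, and in the other by submodularity. A general increment is a sum of at most two such increments.
\end{proof}

\begin{lemma}[cf.\ \cite{chen}]\label{lem:conv}
If $f$ and $\tilde f$ are regular on the same domain, then so is $V(x)=\max_{0\le p\le x}[f(p)+\tilde f(x-p)]$.
\end{lemma}
\begin{proof}
Continuity, monotonicity, concavity and $V(0)=0$ are standard, so it remains to prove submodularity. Fix $s_1,s_2>0$ and take optimal splittings
\[
x=p+\tilde p,\qquad x+(s_1,s_2)=(p+d)+(\tilde p+\tilde d).
\]
Then $d+\tilde d=(s_1,s_2)$. Say that $u$ is a \emph{part} of $d$ if $0\le u\le d$, or if $u=\tau d$ with $\tau\in[0,1]$. For such $u$, the points $p+u$ and $p+d-u$ lie in $\R^2_+$, and
\begin{equation}\label{eq:part}
f(p+u)+f(p+d-u)\ge f(p)+f(p+d).
\end{equation}
This follows from Lemma~\ref{lem:dr} in the first case and from concavity in the second.

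We claim that $d$ and $\tilde d$ have parts $u$ and $\tilde u$ with $u+\tilde u=(s_1,0)$. Up to exchanging the two functions, there are three cases.
\begin{enumerate}
\item Both $d,\tilde d\ge0$. Take $u=(d_1,0)$ and $\tilde u=(\tilde d_1,0)$.
\item Only $d\ge0$. If $\tilde d_1<0$, then $d_1>s_1$; take $u=(s_1,0)$ and $\tilde u=0$. Otherwise $\tilde d_2<0$ and $d_2>s_2$; take $u=d-(0,s_2)$ and $\tilde u=\tilde d$.
\item Each vector has a negative entry. These entries lie in different coordinates, say $d_2<0$ and $\tilde d_1<0$. Put $\Delta=d_1\tilde d_2-d_2\tilde d_1=s_1\tilde d_2-s_2\tilde d_1$. Then $\Delta>s_1\tilde d_2>-s_1d_2>0$. Take $u=(s_1\tilde d_2/\Delta)d$ and $\tilde u=(-s_1d_2/\Delta)\tilde d$.
\end{enumerate}
Now $(p+u,\tilde p+\tilde u)$ splits $x+(s_1,0)$, and $(p+d-u,\tilde p+\tilde d-\tilde u)$ splits $x+(0,s_2)$. Adding \eqref{eq:part} for $f$ and for $\tilde f$ proves submodularity.
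\end{proof}

\begin{theorem}\label{thm:alloc}
Assume (A2). For every channel law, slot and history, the following hold.
\begin{enumerate}
\item[(a)] $W_t(x)=\sum_GW_{t,G}(x_G)$, where $W_{t,G}$ solves \eqref{eq:W} for group $G$ alone and is regular.
\item[(b)] $V_t-W_{t+1}$ is nondecreasing.
\item[(c)] For a single device with rate $(gp/\lambda)^{1/m}$, we have $W_t(x)=Q(t-1)(x/\lambda)^{1/m}$, where $Q(T)=0$ and
\[
Q(t-1)=\E_t\Big(g(t)^{\frac1{m-1}}+Q(t)^{\frac m{m-1}}\Big)^{\frac{m-1}m}.
\]
It is optimal to spend the fraction $g(t)^{\frac1{m-1}}/\big(g(t)^{\frac1{m-1}}+Q(t)^{\frac m{m-1}}\big)$ of the battery, with $0/0=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alloc}.
\end{proof}
For iid gains, part (c) is \cite[Theorem 2]{source}.

\subsection{Optimal Stopping Time for the EH Process}
Let $J_t(x)$ be the optimal expected throughput when WPT has not stopped before slot $t$ and $E(t)=x$. Write $x^+=x+e(g(t),x)$. Then $J_{T+1}=0$ and
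\begin{equation}\label{eq:J}
J_t(x)=\max\{W_t(x),\ \E_tJ_{t+1}(x^+)\}.
\end{equation}
The \emph{stopping region} is $\mathcal S_t=\{x:J_t(x)=W_t(x)\}$. It is optimal to stop at the first $t$ with $E(t)\in\mathcal S_t$.

The advantage of stopping now over stopping one slot later is
\[
D_t(x)=W_t(x)-\E_tW_{t+1}(x^+).
\]
Adding and subtracting $\E_tW_{t+1}(x)$ gives
\begin{equation}\label{eq:D}
\begin{split}
D_t(x)={}&\E_t\max_{0\le p\le x}\Big[r(g(t),p)-\big(W_{t+1}(x)-W_{t+1}(x-p)\big)\Big]\\
&-\E_t\big[W_{t+1}(x^+)-W_{t+1}(x)\big].
\end{split}
\end{equation}
The first term is the worth of slot $t$ for IT, and the second is its worth for WPT. Both involve $W_{t+1}$ only through its increments.

\begin{lemma}\label{lem:x}
Under (A1) and (A2), $D_t$ is nondecreasing.
\end{lemma}
\begin{proof}
The first term of \eqref{eq:D} equals $\E_t[V_t-W_{t+1}](x)$, which is nondecreasing by Theorem~\ref{thm:alloc}(b). For the second term, let $x\le y$ and $W=W_{t+1}$. Then
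\[
W(y+e(g,y))-W(y)\le W(y+e(g,x))-W(y)\le W(x+e(g,x))-W(x).
\]
The first inequality uses (A1). The second uses Theorem~\ref{thm:alloc}(a) and Lemma~\ref{lem:dr} in each group.
\end{proof}

\begin{lemma}\label{lem:t}
Under (A1) and (A2), if the states are iid, then $D_t\le D_{t+1}$ for $t<T$.
\end{lemma}
\begin{proof}
The functions $W_t$ are now deterministic. By Theorem~\ref{thm:alloc}(b), $W_{t+1}-W_{t+2}=\E[V_{t+1}-W_{t+2}]$ is nondecreasing. Hence, for $y\le z$,
\[
W_{t+1}(z)-W_{t+1}(y)\ge W_{t+2}(z)-W_{t+2}(y).
\]
Both increments in \eqref{eq:D} carry a minus sign, and $g(t)$ has the same law as $g(t+1)$. The claim follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] For every channel law, slot and history, $\mathcal S_t$ is a closed set, and
\[
x\in\mathcal S_t,\ x'\ge x\quad\Longrightarrow\quad x'\in\mathcal S_t .
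\]
For $K=1$, stopping is therefore optimal if and only if $E(t)\ge\gamma(t)$, for a threshold $\gamma(t)\in[0,\infty]$ determined by $h_t$. For a Markov channel, $\mathcal S_t$ depends on the history only through $g(t-1)$.
\item[(b)] If the states are iid, then
\begin{equation}\label{eq:rule}
\mathcal S_t=\big\{x:\ W_t(x)\ge\E\,W_{t+1}(x+e(g,x))\big\},
\end{equation}
and $\mathcal S_1\subseteq\cdots\subseteq\mathcal S_T=\R_+^K$. For $K=1$, the threshold is $\gamma(t)=\inf\{x\ge0:D_t(x)\ge0\}$, and it is nonincreasing in $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Substituting Theorem~\ref{thm:alloc}(a) and (c) into \eqref{eq:rule} gives a closed form for monomial rates.

\begin{corollary}
Let the states be iid and let (A1) hold. Suppose that device $i$ has its own subchannel, with rate $(g_ip_i/\lambda_i)^{1/m_i}$. Then stopping at $E(t)=x$ is optimal if and only if
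\[
\sum_{i=1}^K\lambda_i^{-1/m_i}\Big[Q_i(t-1)\,x_i^{1/m_i}-Q_i(t)\,\E\big(x_i+e_i(g,x)\big)^{1/m_i}\Big]\ge0 .
\]
\end{corollary}
For $K=1$ and $e=\eta Pg$, the boundary of this region is given by \eqref{eq:source}.

Algorithm~\ref{alg} states the policy for iid channels. For general rates, the functions $W_{t,G}$ must be computed numerically. Each has at most two arguments, and the function $J_t$ of $K$ arguments is never needed.

\begin{algorithm}
\caption{Optimal online policy for iid channels}\label{alg}
\begin{algorithmic}[1]
\State Compute $W_{t,G}$ from \eqref{eq:W} for each group $G$, and set $t\gets1$.
\While{$D_t(E(t))<0$}
\State Use slot $t$ for WPT, and set $t\gets t+1$.
\EndWhile
\State Set $T_0\gets t$.
\For{$t=T_0,\ldots,T$}
\State Each group $G$ observes $g(t)$ and transmits with its maximizer in \eqref{eq:W}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Limits of the Threshold Structure}
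Say that an instance has a \emph{reversal} if there are $x\le x'$ such that, in slot~1, stopping is the only optimal decision at $x$ and continuing is the only optimal decision at $x'$.

\begin{theorem}\label{thm:sharp}
Each of the following classes contains an instance that satisfies (A1) and has a reversal.
\begin{enumerate}
\item[(a)] $K=1$, and the rate in each slot is linear or equal to $f$. Here $f\in C^1[0,\infty)$ is any prescribed strictly increasing, nonconcave function with $f(0)=0$.
\item[(b)] $K=3$, the slots are independent, and $r(g,p)=f(g_1p_1+g_2p_2+g_3p_3)$. Here $f$ is any prescribed unbounded regular function that is $C^2$ with $f''<0$ on $(0,\infty)$, such as $\log(1+z)$ or $z^{1/m}$.
\item[(c)] $K=3$, the states are iid, and in each state the rate is a concave function of a sum of powers.
\end{enumerate}
Furthermore, \eqref{eq:rule} can fail for $K=1$ and a monomial rate when the slots are independent but not identically distributed.
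\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In (b) and (c), device~3 keeps energy in reserve to cover for devices 1 and 2. It can release this reserve only when both are well charged. More energy at device~1 thus raises the benefit of charging device~2. Lemma~\ref{lem:conv} excludes this effect within a pair.

\section{Gap Between the Online and Offline Policies}\label{sec:gap}
\begin{theorem}\label{thm:gap}
Assume (A3).
\begin{enumerate}
\item[(a)] $\rho T-O(\log T)\le\ON_T\le\rho T$. The upper bound also holds for policies that alternate freely between WPT and IT, choosing the mode of slot $t$ from $h_t$.
\item[(b)] $\OFF_T-\ON_T=\kappa T^{1/3}+o(T^{1/3})$. If $\sigma=0$, the gap is $O(\log T)$.
\item[(c)] For $K=1$, the optimal thresholds satisfy $\gamma(t)/(T-t)\to\bar p$ as $T-t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
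\end{proof}

For any fixed $k$, we have $\E F_k\le\E L_k(\nu^*)=\rho T$. Foresight in the power allocation alone is therefore worth only $O(\log T)$. The term $\kappa T^{1/3}$ is the value of foresight in choosing $T_0$.

\section{Numerical Results}\label{sec:num}
We verify (A3) for three models with $e(g)=\eta Pg$. The numbers below are evaluations of the formulas, not simulations. For $K=1$, the first equation in \eqref{eq:saddle} determines $\nu^*$, and the second gives $\theta=\bar p/(\bar e+\bar p)$.

\subsection{Monomial Rate}
Here $\psi(g,\nu)$ is a constant multiple of $(g/\nu)^{1/(m-1)}$. Thus (A3) holds whenever $g$ and $g^{1/(m-1)}$ have finite, nonzero second moments. This includes every nontrivial instance of \cite{source}. Direct computation gives $\bar p=\bar e/(m-1)$, $\theta=1/m$, $b=m^2\rho/(m-1)$ and
\[
\kappa=\mu\rho\Big(\frac{(m-1)\omega^2}{m^2}\Big)^{1/3},\qquad
\omega=\operatorname{Var}\Big(\frac g{\E g}-\frac{g^{1/(m-1)}}{\E g^{1/(m-1)}}\Big).
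\]
So $\kappa=0$ exactly when $m=2$ or $g$ takes only one nonzero value. For Rayleigh fading and $m=3$, we get $\omega=4/\pi-1$, and the relative gap is asymptotically about $0.254\,T^{-2/3}$. This small value is consistent with the simulations in \cite{source}.

\subsection{Shannon Rate}
For $r=\ln(1+gp)$, we have $-\Psi'(\nu)=\E(1/\nu-1/g)^+$. If $g$ has no atoms, then $\Psi''(\nu)=\mathbb P(g>\nu)/\nu^2$ is continuous. It is positive at $\nu^*$ because $\Psi(\nu^*)>0$. Hence (A3) holds if also $\E g^2<\infty$. For unit-mean Rayleigh fading and $\eta P=1$, we get $\nu^*\approx0.358$, $\theta\approx0.54$ and the threshold slope $\bar p\approx1.17$.

\subsection{Multiple Access Channel}
Let $r=\ln(1+\sum_{i=1}^Kg_ip_i)$ with independent exponential gains. Only the device with the largest ratio $g_i/\nu_i$ can be active in the maximization defining $\psi$, and
\[
\Psi(\nu)=\int_1^\infty\frac{z-1}{z^2}\Big(1-\prod_i\big(1-\exp(-z\nu_i/\E g_i)\big)\Big)dz .
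\]
This function is smooth on $(0,\infty)^K$, has a nonzero gradient, and diverges as any $\nu_i\to0$. So $\max\{\Psi(\nu),\nu\cdot\bar e\}$ has an interior minimizer, whose optimality condition is \eqref{eq:saddle}. Fatou's lemma, applied to second differences of $\psi$, gives $z^\top Hz\ge\sum_i\pi_i(z_i/\nu_i^*)^2$, where $\pi_i>0$ is the probability that device $i$ is active. Thus (A3) holds for every $K$.

\section{Conclusions}\label{sec:con}
The threshold rule for ending WPT follows from diminishing returns in the stored energy. It therefore holds for all concave rates, all fading laws, saturating batteries and paired users, and for iid fading a one-slot comparison locates it exactly. Under (A3), the optimal online policy loses $\kappa T^{1/3}+o(T^{1/3})$ against the offline bound. We have not determined whether the threshold structure survives for three or more devices on one subchannel in the special case of iid Rayleigh fading. The online--offline gap under correlated fading also remains open.

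\appendices
\section{Proof of Theorem \ref{thm:off}}\label{app:off}
Constants $C$ may depend on the model but not on $T$.

\emph{Preliminaries.} Choose an open ball $\mathcal V$ around $\nu^*$ on which $\nu\ge\frac34\nu^*$ and $\Psi$ is $C^2$ with positive definite Hessian. For $\nu\in\mathcal V$,
\[
r(g,p)-\nu\cdot p\le\psi(g,\nu^*/2)-\nu^*\cdot p/4 .
\]
Hence the supremum defining $\psi(g,\nu)\ge0$ is almost surely attained, at a point $p(g,\nu)$ that we choose jointly measurably. At this point, $\nu^*\cdot p\le4\psi(g,\nu^*/2)$ and $r(g,p)\le\psi(g,\nu^*/2)+\nu^*\cdot p/2$. So there is $Y=Y(g)$ with
\begin{equation}\label{eq:Y}
|p(g,\nu)|+r(g,p(g,\nu))\le Y\quad(\nu\in\mathcal V),\qquad \E Y^2<\infty .
\end{equation}
The vector $-p(g,\nu)$ is a subgradient of the convex function $\psi(g,\cdot)$. Thus $\psi(g,\cdot)$ is $Y$-Lipschitz on $\mathcal V$, and $\E p(g,\nu)=-\nabla\Psi(\nu)$.

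The map $-\nabla\Psi$ is a $C^1$ diffeomorphism from $\mathcal V$ onto an open set $\mathcal N\subset(0,\infty)^K$ containing $\bar p$. Let $\nu(y)$ be its inverse, and put
\[
w(y)=\Psi(\nu(y))+\nu(y)\cdot y=\E\,r\big(g,p(g,\nu(y))\big).
\]
Then $\nabla w(y)=\nu(y)$, so $w$ is $C^2$. Also $w(\bar p)=\rho/(1-\theta)$ by \eqref{eq:saddle}. Let $U_n(x)$ be the optimal online throughput of $n$ IT slots with initial energy $x$.

\begin{lemma}\label{lem:resolve}
Let $\bar y\in\mathcal N$. Let $X_n\ge0$ be random vectors with $|\E X_n-n\bar y|=O(1)$ and $\E|X_n-n\bar y|^2=O(n)$. Then $\E U_n(X_n)\ge nw(\bar y)-O(\log n)$.
\end{lemma}
\begin{proof}
Take a closed ball $\mathcal B\subset\mathcal N$ centered at $\bar y$, and let $c_0>0$ be the smallest coordinate of any of its points. For $C$ large enough and all $y\in\R^K$,
\begin{equation}\label{eq:minor}
w(y)1\{y\in\mathcal B\}\ge w(\bar y)+\nu(\bar y)\cdot(y-\bar y)-C|y-\bar y|^2,
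\end{equation}
where the left side is read as zero outside $\mathcal B$.

Index the slots by the number $l=n,\ldots,2$ of slots remaining, with states $g_l$ independent of $X_n$. Set $y_n=X_n/n$. If $y_l\in\mathcal B$, put
\[
p_l=p(g_l,\nu(y_l)),\qquad y_{l-1}=\frac{ly_l-p_l}{l-1}.
\]
Otherwise put $y_{l-1}=y_l$. The policy transmits $p_l$ if $y_l\in\mathcal B$ and $p_l\le ly_l$, and is silent otherwise. It is feasible: if $y_l\in\mathcal B$, then all earlier transmissions took place and the battery holds $ly_l$.

The sequence $y_n,y_{n-1},\ldots$ is a martingale with $\E|y_{l-1}-y_l|^2\le\E Y^2/(l-1)^2$. Hence $|\E y_l-\bar y|=O(1/n)$ and $\E|y_l-\bar y|^2=O(1/l)$. By \eqref{eq:Y} and \eqref{eq:minor}, the expected rate in slot $l$ is at least
\[
\E\big[w(y_l)1\{y_l\in\mathcal B\}\big]-\E\big[Y1\{Y>c_0l\}\big]\ge w(\bar y)-O(1/l).
\]
Summing over $l$ proves the lemma.
\end{proof}

Let $k_0=\lfloor\theta T\rfloor$. Apply the lemma with $n=T-k_0$, $\bar y=\bar p$ and $X_n=\sum_{t\le k_0}e(g(t))$. The resulting policy is online and uses exactly $k_0$ WPT slots, so
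\begin{equation}\label{eq:fixed}
\min\{\ON_T,\ \E F_{k_0}\}\ge\rho T-O(\log T).
\end{equation}

\emph{Decomposition.} Write $j=k-k_0$ and define
\[
S_j=L_k(\nu^*)-L_{k_0}(\nu^*),\qquad R_k(z)=L_k(\nu^*+z)-L_k(\nu^*).
\]
By \eqref{eq:saddle}, $\E L_{k_0}(\nu^*)=\rho T$, and $S$ is a two-sided random walk with centered steps of variance $\sigma^2$. By \eqref{eq:dual},
\begin{equation}\label{eq:decomp}
F_k=L_{k_0}(\nu^*)+S_j+\inf_{z\ge-\nu^*}R_k(z).
\end{equation}
If $\sigma=0$, then $S\equiv0$, and the choice $z=0$ gives $\OFF_T\le\rho T$. With \eqref{eq:fixed}, this settles that case. Assume from now on that $\sigma>0$.

Put $a=\bar e+\bar p=\bar e/(1-\theta)$ and $v=H^{-1}a/(1-\theta)$, so that $a\cdot v=(1-\theta)v^\top Hv=b$. Taylor expansion of $\Psi$ gives, as $z\to0$ and uniformly in $k$ and $T$,
\begin{equation}\label{eq:mean}
\E R_k(z)=(k-\theta T)\,a\cdot z+(T-k)\big(\tfrac12z^\top Hz+o(|z|^2)\big).
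\end{equation}
We will use the inequality $(x-y)^+\le x^2/(4y)$ for $y>0$.

\emph{The random walk.} For $c>0$, let $\Gamma_T=\max_j(S_j-cj^2/(2T))\ge0$. We claim that
\begin{equation}\label{eq:walk}
\limsup_{T\to\infty} T^{-1/3}\,\E\Gamma_T\le\mu(\sigma^4/c)^{1/3}.
\end{equation}
First restrict the maximum to $|j|\le AT^{2/3}$ and divide it by $T^{1/3}$. By Donsker's theorem, it converges in law to $\max_{|u|\le A}(\sigma B(u)-cu^2/2)$. By Doob's inequality it is bounded in $L^2$, so the means converge too. Next, a range $M<|j|\le2M$ adds at most
\[
\E\Big(\max_{|j|\le2M}|S_j|-\frac{cM^2}{2T}\Big)^+=O(T/M).
\]
The sum of these terms over $M=2^lAT^{2/3}$, $l\ge0$, is $O(T^{1/3}/A)$. Letting $A\to\infty$ and using \eqref{eq:mu} proves \eqref{eq:walk}.

\emph{Upper bound.} Fix $c\in(0,b)$, put $\epsilon=(b-c)/4$, and let $\delta>0$ be small. Write $u_k=k/T-\theta$. Set $s_k=u_k$ if $|u_k|\le\delta$, and $s_k=\delta u_k$ otherwise. By \eqref{eq:mean},
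\[
T^{-1}\E R_k(-sv)=-bu_ks+(1-\theta-u_k)\Big(\frac{bs^2}{2(1-\theta)}+o(s^2)\Big).
\]
Hence we can fix $\delta$, independently of $T$, such that $\nu^*\pm\delta v\in\mathcal V$ and
\begin{equation}\label{eq:drift}
\E R_k(-s_kv)+\epsilon Ts_k^2\le
\begin{cases}-cTu_k^2/2,&|u_k|\le\delta,\\ -b\delta^3T/2,&|u_k|>\delta.\end{cases}
\end{equation}

For $|s|\le\delta$, we have $R_k(-sv)-\E R_k(-sv)=\int_0^sZ_k(s')\,ds'$, where $Z_k(s')$ is
\[
\sum_{t>k}v\cdot p(g(t),\nu^*-s'v)-\sum_{t\le k}v\cdot e(g(t))
\]
minus its mean. Let $\zeta(s)=\max_k|Z_k(s)|$. By \eqref{eq:Y} and Doob's inequality, applied to each of the two sums, $\E\zeta(s)^2\le CT$. Define
\[
\Xi=\int_{-\delta}^{\delta}\big(\zeta(s)-2\epsilon T|s|\big)^+ds .
\]
Then $R_k(-s_kv)\le\E R_k(-s_kv)+\epsilon Ts_k^2+\Xi$ for all $k$ simultaneously, and
\[
\E\Xi\le\int_{-\delta}^{\delta}\min\Big\{\sqrt{CT},\frac C{8\epsilon|s|}\Big\}ds=O(\log T).
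\]
Since $Tu_k^2\ge j^2/T-2$, equations \eqref{eq:decomp} and \eqref{eq:drift} give
\[
\max_kF_k\le L_{k_0}(\nu^*)+\Xi+\Gamma_T+c+\Big(\max_j|S_j|-\frac{b\delta^3T}2\Big)^+ .
\]
The last term has mean $O(1)$. Taking expectations, using \eqref{eq:walk} and letting $c\uparrow b$, we obtain $\limsup T^{-1/3}(\OFF_T-\rho T)\le\kappa$.

\emph{Lower bound.} Fix $u\in\R$ and let $k(u)=k_0+\lfloor uT^{2/3}\rfloor$. Consider the random convex function $\Lambda_T(z)=T^{-1/3}R_{k(u)}(T^{-1/3}z)$, which is finite on any given ball for large $T$. By \eqref{eq:mean}, its mean tends to
\[
\Lambda(z)=u\,a\cdot z+\tfrac12(1-\theta)z^\top Hz .
\]
By the Lipschitz bound on $\psi$, its variance at each $z$ is $O(T^{-1/3})$.

The convexity lemma \cite{pollard} states that random convex functions on an open convex set that converge pointwise in probability to a finite deterministic limit also converge uniformly on compact subsets, in probability. The limit $\Lambda$ has the unique minimizer $-uv$, with value $-bu^2/2$. With probability tending to one, $\Lambda_T$ is therefore larger on the unit sphere around $-uv$ than at its center. By convexity, its infimum is then attained inside that sphere. Thus $T^{-1/3}\inf_zR_{k(u)}(z)\to-bu^2/2$ in probability.

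Let $\mathcal U\subset\R$ be finite, with $0\in\mathcal U$. By \eqref{eq:decomp} and the central limit theorem,
\[
T^{-1/3}\max_{u\in\mathcal U}\big(F_{k(u)}-F_{k_0}\big)\ \longrightarrow\ \max_{u\in\mathcal U}\big(\sigma B(u)-bu^2/2\big)\quad\text{in law}.
\]
The left side is nonnegative, so Fatou's lemma applies. Letting $\mathcal U$ increase to a dense set and using \eqref{eq:mu} gives $\liminf T^{-1/3}(\OFF_T-\E F_{k_0})\ge\kappa$. Together with \eqref{eq:fixed}, this completes the proof.

\section{Proof of Theorem \ref{thm:alloc}}\label{app:alloc}
We prove (a) by backward induction from $W_{T+1}=0$. If $W_{t+1}$ is a sum of regular functions of the groups, then the maximization in \eqref{eq:W} separates over the groups. Each group maximum is regular by Lemma~\ref{lem:conv}. Taking $\E_t$ preserves the inequalities that define regularity, and it preserves continuity by dominated convergence.

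For (b), write
\[
V_t(x)-W_{t+1}(x)=\max_{0\le p\le x}\Big[r(g(t),p)-\big(W_{t+1}(x)-W_{t+1}(x-p)\big)\Big].
\]
By (a) and Lemma~\ref{lem:dr}, the bracket is nondecreasing in $x$ for each fixed $p$. The feasible set also grows with $x$, which proves (b).

For (c), H\"older's inequality gives
\[
\max_{0\le\alpha\le1}\big[(g\alpha)^{1/m}+Q(1-\alpha)^{1/m}\big]=\big(g^{\frac1{m-1}}+Q^{\frac m{m-1}}\big)^{\frac{m-1}m},
\]
and the stated fraction attains the maximum. The claim follows by backward induction in \eqref{eq:W}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $N_t=J_t-W_t\ge0$, so that $\mathcal S_t=\{x:N_t(x)=0\}$. Then $N_{T+1}=0$, and \eqref{eq:J} becomes
\begin{equation}\label{eq:N}
N_t(x)=\max\big\{0,\ \E_tN_{t+1}(x^+)-D_t(x)\big\}.
\end{equation}

(a) Suppose that $N_{t+1}$ is continuous and nonincreasing for every history. By (A1), $x^+$ is continuous and nondecreasing in $x$. Hence $\E_tN_{t+1}(x^+)$ is nonincreasing in $x$. By Lemma~\ref{lem:x}, so is $-D_t$. Both are continuous by dominated convergence. By \eqref{eq:N} and induction, every $N_t$ is continuous and nonincreasing. Its zero set is therefore closed and upward closed. For a Markov channel, induction in \eqref{eq:W} and \eqref{eq:J} shows that $W_t$ and $J_t$ depend on $h_t$ only through $g(t-1)$.

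(b) If $D_t(x)<0$, then $N_t(x)>0$ by \eqref{eq:N}. We prove the converse by backward induction. At $t=T$, we have $D_T=W_T\ge0$ and $N_T=0$. Let $t<T$ and $D_t(x)\ge0$. Every realization of $x^+$ satisfies $x^+\ge x$, so Lemmas~\ref{lem:x} and \ref{lem:t} give
\[
D_{t+1}(x^+)\ge D_{t+1}(x)\ge D_t(x)\ge0 .
\]
By the induction hypothesis, $N_{t+1}(x^+)=0$, and \eqref{eq:N} gives $N_t(x)=0$. This proves \eqref{eq:rule}. The regions are nested by Lemma~\ref{lem:t}, and the statements for $K=1$ follow.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
(a) Since $f$ is not concave, there is $x'>0$ with $f'(x')>c_0:=\min_{[0,x']}f'\ge0$. The slope $(f(x')-f(y))/(x'-y)$, extended by $f'(x')$ at $y=x'$, is continuous and larger than $c_0$ for all $y\in[0,x']$. Let $c>c_0$ be its minimum.

Take $T=2$. Slot~1 has rate $cp$ and harvest $\epsilon>0$, and slot~2 has rate $f(p)$. Stopping at energy $x$ yields $W_1(x)=\max_{0\le y\le x}[c(x-y)+f(y)]$, and continuing yields $f(x+\epsilon)$. By the choice of $c$, we have $W_1(x')=f(x')<f(x'+\epsilon)$. There is also $x\in(0,x')$ with $f'(x)<c$, and there $W_1(x)>f(x)$. For small $\epsilon$, this gives $W_1(x)>f(x+\epsilon)$.

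(b) Take $T=3$. Slot~1 has rate $f(\beta p_2)$ and harvest $(0,1,0)$. Slot~2 has rate $f(p_3)$ and no harvest. Slot~3 has rate $f(p_1+p_3)$ or $f(p_2+p_3)$, each with probability $1/2$. Since slot~2 has no harvest, $J_2=W_2$, and the sign of $D_1$ determines the decision in slot~1. We have
\[
W_2(x)=\max_{0\le y\le x_3}\big[f(x_3-y)+\tfrac12f(x_1+y)+\tfrac12f(x_2+y)\big].
\]
The maximizer $y(x)$ is unique and continuous. Because $f''<0$, it is nonincreasing in $x_1$, and strictly decreasing in $x_1$ where it is interior. It is interior near $x^0=(1,1,3)$, since $y(x^0)=1$.

By the envelope theorem, $\partial W_2/\partial x_2=\frac12f'(x_2+y(x))$ for $x_2>0$. This derivative is nondecreasing in $x_1$, and strictly increasing in $x_1$ near $x^0$. Both increments in \eqref{eq:D} are along the second coordinate, since only device~2 transmits or harvests in slot~1. Hence $D_1$ is strictly decreasing in $x_1$ near $x^0$, for every $\beta\ge0$.

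The value $D_1(x^0)$ is continuous in $\beta$, negative at $\beta=0$, and tends to infinity as $\beta\to\infty$. Choose $\beta$ with $D_1(x^0)=0$. Then $x=(1-\delta,1,3)$ and $x'=(1+\delta,1,3)$ form a reversal for small $\delta>0$.

(c) Take $T=3$ and the harvest $(0,2,0)$ in every state. The rate is
\[
\tfrac5\epsilon\min\{p_1+p_3,1\},\qquad\tfrac4\epsilon\min\{p_2+p_3,2\},\qquad 8p_3,\qquad\text{or}\quad0,
\]
with probabilities $\epsilon$, $\epsilon$, $\frac12$ and $\frac12-2\epsilon$. By induction in \eqref{eq:W}, as $\epsilon\to0$ the value of $n$ IT slots converges, uniformly on bounded sets, to the solution of $\tilde U_0=0$ and
\[
\tilde U_n(x)=A(x)+\tfrac12\tilde U_{n-1}(x)+\tfrac12\max_{0\le q\le x_3}\big[8q+\tilde U_{n-1}(x_1,x_2,x_3-q)\big].
\]
Here $A(x)=5\min\{x_1+x_3,1\}+4\min\{x_2+x_3,2\}$, because the two rare states contribute $A(x)+O(\epsilon)$.

Let $x_1\in\{0,1\}$, $x_2\in\{0,2,4\}$ and $x_3\in[0,1]$. Then $A(x)=A_0+A_1x_3$, with
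\[
A_0=5x_1+4\min\{x_2,2\},\qquad A_1=5(1-x_1)+4\cdot1\{x_2=0\}.
\]
It follows that $\tilde U_n(x)=nA_0+c_nx_3$, where $c_0=0$ and $c_n=A_1+\frac12c_{n-1}+\frac12\max\{8,c_{n-1}\}$. The harvest is deterministic and the states are iid, so it suffices to compare the three constant choices of $T_0$. Their limiting values are
\[
\begin{array}{c|ccc}
E(1)&T_0=1&T_0=2&T_0=3\\\hline
(0,0,1)&31&30&17\\
(1,0,1)&31&32&17
\end{array}
\]
The strict inequalities persist for small $\epsilon>0$, which gives a reversal.

For the last claim, take $T=3$, $E(1)=1$, the rate $\sqrt p$ in every slot, and harvests $0$ and $3$ in slots 1 and 2. The choices $T_0=1,2,3$ yield $\sqrt3$, $\sqrt2$ and $2$. Thus $D_1(1)>0$, although stopping in slot~1 is not optimal.

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
(a) The lower bound is \eqref{eq:fixed}. For the upper bound, let $I_t$ indicate that slot $t$ is used for WPT. We have $r(g,p)\le\psi(g,\nu^*)+\nu^*\cdot p$, and no device spends more than it harvests. So the throughput is at most
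\[
\sum_{t=1}^T\big[I_t\,\nu^*\cdot e(g(t))+(1-I_t)\,\psi(g(t),\nu^*)\big].
\]
Since $I_t$ is independent of $g(t)$, each term has mean $\rho$ by \eqref{eq:saddle}.

(b) This follows from (a) and Theorem~\ref{thm:off}.

(c) For $K=1$, (A3) implies (A1) and (A2). Use the notation of Appendix~\ref{app:off} and put $n=T-t$, so that $W_{t+1}=U_n$. Let $y\in\mathcal N$. The bound $r(g,p)\le\psi(g,\nu(y))+\nu(y)p$ gives $U_n(ny)\le nw(y)$. With Lemma~\ref{lem:resolve}, this shows that $U_n(ny)/n\to w(y)$.

These functions of $y$ are concave, and their limit is differentiable on $\mathcal N$. Their one-sided derivatives therefore converge to $\nu(y)$, locally uniformly. In particular, the left derivative $\nu_n$ of $U_n$ at $ny$ tends to $\nu(y)$, and
\[
U_n(ny+z)-U_n(ny)\to\nu(y)z\qquad\text{for each }z\in\R .
\]

Now take $x=ny$ in \eqref{eq:D}. The second integrand lies in $[0,\nu_ne(g)]$ and tends to $\nu(y)e(g)$. The first lies in $[0,\psi(g,\nu_n)]$, and for large $n$ it is at least the value of the bracket at $p(g,\nu(y))$. So it tends to $\psi(g,\nu(y))$. By dominated convergence,
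\[
D_t(ny)\to\Psi(\nu(y))-\nu(y)\bar e .
\]
The limit is strictly increasing in $y$ and vanishes at $y=\bar p$. By Theorem~\ref{thm:main}(b), $\gamma(t)/n\to\bar p$.

\end{document}
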